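# Arbitrarily Small Return Predictability Can Destroy the Wealth Threshold Under a Risk Capacity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Zhu (2020) study a retiree with constant relative risk aversion whose dollar holding of stock may not exceed a fixed capacity. With constant market coefficients, the capacity binds exactly above one wealth threshold. For the retiree who values inheritance wealth, we show that this conclusion does not extend to stochastic expected returns, however close to constant.

A perturbation of the expected return of size at most $\varepsilon$ can make the optimal holding approximate any prescribed function of initial wealth between zero and the capacity. It can also make the capacity bind on any prescribed set. These statements hold on a compact wealth range outside an arbitrarily small set, for most times and states in an initial period of order $\varepsilon^2$. Over any vanishing period of larger order, the holding reverts on average to the unperturbed rule.

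If relative risk aversion is below one and both drift and volatility may vary widely after a date $T$, any feasible Lipschitz feedback rule can be made to approximate the optimal strategy throughout $[0,T]$.

## 1 Introduction

A retiree has no labor income with which to repair an investment loss. One simple protection is to fix the largest number of dollars that may ever be held in stock. This protection is easy to use if the resulting strategy is also simple, so that the retiree only has to compare his wealth with one number.

Tian and Zhu (2020) call this limit a *risk capacity constraint*. They study it for constant relative risk aversion (CRRA) and constant market coefficients. Whether the retiree values consumption or inheritance wealth, the constraint binds exactly when wealth exceeds a threshold $W^*$. In the inheritance case their result assumes that the value function is $C^2$. They also find numerically that the fraction of wealth held in stock declines with wealth.

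It is natural to expect that a stochastic expected return would merely make the threshold stochastic. This paper shows otherwise for their inheritance problem, Problem (B). We keep the utility function and the constraint, and change only the market.

First, an arbitrarily small perturbation can produce an arbitrary strategy. We keep the volatility constant and the expected return within $\varepsilon$ of its original value. For most times and states in an initial period of length $c\varepsilon^2$, the optimal holding is then close to any prescribed feasible function of initial wealth, on most of a given compact range. In particular, it can alternate any finite number of times between exactly the full capacity and exactly zero as wealth increases.

Second, the order $\varepsilon^2$ is sharp. Under any perturbation of size $\varepsilon$ confined to a fixed period, the mean squared departure from the original holding over $[0,\tau]$ is $O(\varepsilon^2/\tau+\tau)$.

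Third, large perturbations can have lasting effects. Suppose that relative risk aversion is below one and that volatility may also be stochastic. Then every continuous, nondecreasing, concave function is a limit of value functions, up to additive constants. As a consequence, any feasible Lipschitz feedback rule can be made to approximate the optimal strategy over any finite horizon, even though the coefficients are unchanged during that horizon.

The mechanism is the hedging demand of Merton (1973) and Kim and Omberg (1996). Without the capacity, this demand is proportional to wealth. The main technical step shows that, with the capacity, the possible wealth profiles of this demand are dense in $L^2$.

The closest positive results, besides Tian and Zhu (2020), also have deterministic coefficients. Vila and Zariphopoulou (1997) obtain a threshold under a leverage constraint. Borell (2007) and Xia (2011) show that an unconstrained holding increases with wealth under decreasing absolute risk aversion.

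Small changes in the market are studied by Mocha and Westray (2013), Larsen, Mostovyi and Žitković (2018), and Mostovyi and Sîrbu (2019). Our quadratic estimates are counterparts, under a dollar cap, of estimates in the last two papers. As in Backhoff Veraguas and Silva (2015), we treat a change of drift as a change of measure.

Boldrin and Montrucchio (1986), He and Huang (1994), and El Karoui and Mrad (2013) rationalize a given strategy by choosing preferences. We borrow the flow construction of El Karoui and Mrad, but here preferences are fixed and the market must generate the required utility.

Section 2 presents the model. Section 3 treats small perturbations, and Section 4 treats long horizons. Section 5 discusses implications and Section 6 concludes. Proofs are in Appendices A and B.

## 2 The Portfolio Choice Problem

### 2.1 Investment opportunities

The interest rate is zero. A *market* is a filtered probability space with a Brownian motion $B$ and a cumulative stock return
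$$dY_t=\mu_t\,dt+\sigma_t\,dB_t,$$
where $\mu_t$, $\sigma_t>0$ and $1/\sigma_t$ are bounded and progressively measurable.

Fix $\mu,\sigma>0$. In the *constant market*, $Y_t=\mu t+\sigma Z_t$. Here $Z$ is a Brownian motion under $P$, and it generates the filtration $(\mathcal F_t)$.

An *$\varepsilon$-perturbation* keeps this return process and filtration, but replaces $P$ by the measure $Q$ with density
$$D=\exp\Big(\int_0^2\frac{\mu_t-\mu}{\sigma}\,dZ_t-\frac12\int_0^2\frac{(\mu_t-\mu)^2}{\sigma^2}\,dt\Big).$$
We require $|\mu_t-\mu|\le\varepsilon$, and $\mu_t=\mu$ for $t>2$. Under $Q$ the stock has volatility $\sigma$ and expected return $\mu_t$, which is a function of past prices.

### 2.2 Investor and risk capacity constraint

Fix $\delta>0$, $L>0$, and $u(x)=x^{1-R}/(1-R)$ with $R>0$, $R\ne1$. As in Tian and Zhu (2020), assume
$$\delta>\rho:=\frac{(1-R)\mu^2}{2R\sigma^2}.$$

A progressively measurable holding $X$ is *admissible* from $w>0$ if
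$$0\le X_t\le L,\qquad W_t=w+\int_0^tX_s\,dY_s\ge0 .$$
The retiree maximizes the expectation of
$$U(W)=\int_0^\infty e^{-\delta t}u(W_t)\,dt .$$
This is Problem (B). It describes a bequest at an independent exponential time, with the mortality rate included in $\delta$.

In every market the value function is finite, concave and nondecreasing. The admissible set is closed, bounded and convex in $L^2$ with time weight $e^{-\delta t}$. The objective is concave and, by Fatou's lemma, upper semicontinuous. An optimum therefore exists, and it is unique by strict concavity. We denote it by $X^w$ and its wealth by $W^w$.

We use the standard dynamic programming principle in the constant market, and at bounded stopping times after which a market restarts in one of finitely many ways.

### 2.3 The value function in the constant market

Let $V$ be the value function of the constant market, and write $v=V'$.

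**Proposition 1.** *The function $V$ is $C^2$ on $(0,\infty)$ and $V''<0$. The product $w^Rv(w)$ lies between two positive constants. The rule*
$$\bar X(w)=\min\Big\{L,\,-\frac{\mu v(w)}{\sigma^2v'(w)}\Big\},\qquad \bar X(0)=0,$$
*is Lipschitz and equals $L$ for all large $w$. The solution $\bar W^w$ of $d\bar W=\bar X(\bar W)\,dY$, $\bar W_0=w$, is the optimal wealth.*

**Proof:** See Appendix A. $\square$

This supplies the smoothness assumed in Proposition 6 of Tian and Zhu (2020), which states that the constraint binds on a half-line $(W^*,\infty)$. Our proofs use only Proposition 1.

## 3 The Constrained Region Under Small Perturbations

From now on, $K\subset(0,\infty)$ is a compact interval. Let $Q_\tau$ be the product of the uniform distribution on $[0,\tau]$ and $Q$.

### 3.1 An arbitrary constrained region

**Proposition 2.** *Let $f:K\to[0,L]$ be Borel and let $\eta>0$. There is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, put $\tau=c\varepsilon^2$. Then there are an $\varepsilon$-perturbation with $\mu_t=\mu$ on $[0,\tau]$, and a set $K_\varepsilon\subset K$ with $\mathrm{Leb}(K\setminus K_\varepsilon)\le\eta$, such that for every $w\in K_\varepsilon$:*

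*(a) $Q_\tau(|X^w_t-f(w)|>\eta)\le\eta$;*

*(b) if $f(w)\in\{0,L\}$, then $Q_\tau(X^w_t\ne f(w))\le\eta$.*

**Proof:** See Appendix A. $\square$

One market serves all these initial wealth levels. Wealth moves by only $O(\varepsilon)$ during $[0,\tau]$, so $f$ describes the holding as a function of current wealth. Part (b) concerns exact equality. With $f=L\mathbf 1_E$, it makes any Borel set $E\subset K$ the constrained region, up to the stated exceptions.

In the construction, the return on $[0,\tau]$ changes the probabilities of finitely many future scenarios. Each scenario changes the expected return slightly. The scenarios are chosen so that the demand for hedging them has the required wealth profile.

**Corollary 1.** *For every $\varepsilon>0$ and $k\ge1$, there are an $\varepsilon$-perturbation and initial wealth levels $w_1<\dots<w_{2k}$ such that, on a set of $(t,\omega)$ of positive measure,*
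$$W^{w_1}_t<\dots<W_t^{w_{2k}},\qquad X^{w_i}_t=\begin{cases}L,& i\text{ odd},\\ 0,& i\text{ even}.\end{cases}$$
*Hence no process $W_t^*$ has the property that, for every $w$ and almost every $(t,\omega)$, $X^w_t=L$ when $W^w_t>W^*_t$ and $X^w_t<L$ when $W^w_t<W^*_t$.*

**Proof:** See Appendix A. $\square$

### 3.2 The duration of the distortion

**Proposition 3.** *There is a constant $C$, depending only on $K$ and the model parameters, such that for all $\varepsilon,\tau\in(0,1]$, every $\varepsilon$-perturbation and every $w\in K$,*
$$\frac1\tau\,\mathbb E_Q\int_0^\tau\big(X^w_t-\bar X(w)\big)^2dt\le C\Big(\frac{\varepsilon^2}{\tau}+\tau\Big).$$

**Proof:** See Appendix A. $\square$

If $\tau\to0$ and $\tau/\varepsilon^2\to\infty$, the only possible limiting profile is $\bar X$. At the scale $\varepsilon^2$, Proposition 2 shows that every profile can be approximated.

## 4 Arbitrary Strategies Over Long Horizons

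In this section $0<R<1$, and volatility may be stochastic. Call a market *Brownian* if its filtration is generated by its Brownian motion and $\mu_t\ge0$.

Let $\mathcal C$ be the set of continuous, nondecreasing, concave functions on $[0,\infty)$. Call $F\in\mathcal C$ *attainable* if there are Brownian markets with value functions $V_n$, and constants $c_n$, such that $V_n-c_n\to F$ pointwise on $(0,\infty)$.

**Proposition 4.** *If $0<R<1$, every $F\in\mathcal C$ is attainable.*

**Proof:** See Appendix B. $\square$

Without the capacity, homogeneity makes every finite value function a multiple of $u$. With it, the limits of value functions retain no trace of CRRA.

**Proposition 5.** *Let $0<R<1$, $T>0$ and $\eta>0$. Let $f:[0,\infty)\to[0,L]$ be Lipschitz with $f(0)=0$. There is a Brownian market with $(\mu_t,\sigma_t)=(\mu,\sigma)$ on $[0,T]$ in which*
$$\sup_{w\in K}\mathbb E\int_0^T\big(X^w_t-f(W^w_t)\big)^2dt\le\eta .$$

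**Proof:** See Appendix B. $\square$

Here the horizon is arbitrary and no initial wealth in $K$ is excluded. The coefficients after $T$ are bounded, but their bounds depend on $f$, $K$, $T$ and $\eta$. Unlike Proposition 2(b), this result does not assert that the capacity binds exactly.

## 5 Implications for the Retirement Portfolio

*First*, no uniform bound on the variation of expected returns guarantees a threshold rule. A poorer retiree may use his entire capacity while a richer one, with the same preferences, capacity and information, holds no stock.

*Second*, the fraction of wealth in stock need not decline with wealth. In Corollary 1 with $k\ge2$, it rises from zero to a positive value.

*Third*, the shape of the optimal rule is more fragile than its performance. In the markets constructed for Proposition 2, Lemma A.1 shows that following $\bar X$ loses only $O(\varepsilon^2)$ in expected utility.

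## 6 Conclusion

In the inheritance problem, arbitrarily small return predictability can replace the wealth threshold by any pattern, for a period whose sharp order is $\varepsilon^2$. For $R<1$, large changes in future drift and volatility can sustain any feasible Lipschitz rule, approximately, for any finite time. An extension of the threshold theorem must therefore restrict the form of predictability as well as its size. Our examples are path dependent and are not calibrated to data. We have not treated the consumption problem.

## Appendix A. Proofs for Sections 2 and 3

Expectations without a subscript are under $P$. Put $K'=[\tfrac12\min K,\,2\max K]$.

**Proof of Proposition 1.**

**Step 1.** Holding no stock, Merton's solution, and Jensen's inequality give
$$\frac{u(w)}\delta\le V(w)\le\min\Big\{\frac{u(w)}{\delta-\rho},\ \frac{u(w+\mu L/\delta)}\delta\Big\}.\tag{A-1}$$
Following Tian and Zhu, compare the one-sided derivatives at $w$ with the slopes of $V$ on $[w/2,w]$ and on $[w,kw]$, for a large fixed $k$. This places them between positive multiples of $w^{-R}$.

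**Step 2.** Put $S=\delta V-u\ge0$. By dynamic programming (Tian and Zhu, 2020, Proposition 1), $V$ is a viscosity solution of
$$S=h(V',V''),\qquad h(p,q)=\max_{0\le x\le L}\{\mu xp+\tfrac12\sigma^2x^2q\}.$$
For $p>0$, the map $q\mapsto h(p,q)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Its inverse $\Gamma(\cdot,p)$ is jointly continuous.

If $S(w)=0$, then $u/\delta$ touches $V$ from below at $w$. This gives $0\ge h(u'/\delta,u''/\delta)>0$, which is impossible. Thus $S>0$, and $V''=\Gamma(S,V')$ in the viscosity sense.

The right side is locally bounded, so $V$ is locally $C^{1,1}$. The equation then holds almost everywhere with a continuous right side. Hence $V\in C^2$.

Suppose $V''(w)=0$. The maximizer is then $L$ near $w$, so $V$ is smooth there. Since $V''$ has a maximum at $w$, differentiating the equation twice gives $0=\delta V''(w)\le u''(w)<0$. Therefore $V''<0$ everywhere.

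**Step 3.** The equation gives $\bar X=\min\{L,2S/(\mu v)\}$, so $0<\bar X(w)\le Cw$. Where $\bar X<L$,
$$\bar X'=\frac2\mu\Big(\delta-\frac{u'}{v}\Big)+\frac{\mu}{\sigma^2}.$$
This is bounded, so $\bar X$ is Lipschitz.

By (A-1), $\delta V/u\to1$ at infinity. Concavity then gives $\delta v/u'\to1$. For large $w$, therefore, $\bar X'>\mu/(2\sigma^2)$ wherever $\bar X<L$. It follows that $\bar X=L$ on some half-line $[\bar w,\infty)$.

**Step 4.** Since $\bar X(x)/x$ is bounded, $\bar W^w$ has all positive and negative moments on bounded time intervals, locally uniformly in $w$. Put $\Pi=\bar Xv$. Itô's formula gives
$$M_t^w:=\int_0^te^{-\delta s}u(\bar W^w_s)\,ds+e^{-\delta t}V(\bar W^w_t)=V(w)+\sigma\int_0^te^{-\delta s}\Pi(\bar W^w_s)\,dZ_s.\tag{A-2}$$
As $V(x)\le C(1+x)$, we have $\limsup_{t\to\infty}e^{-\delta t}\mathbb EV(\bar W^w_t)\le0$. Hence $\bar W^w$ is optimal, and $M^w_t=\mathbb E[U(\bar W^w)\mid\mathcal F_t]$. $\square$

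For any admissible wealth $W$ from $w$, differentiating along the segment from $\bar W^w$ to $W$ gives
$$\mathbb E\int_0^\infty e^{-\delta t}u'(\bar W^w_t)(W_t-\bar W^w_t)\,dt\le0.\tag{A-3}$$
Monotone convergence applies because the difference quotients with step at most $1/2$ are bounded below by $-C|u(\bar W^w_t)|$.

**Lemma A.1.** *If $D$ is a probability density with $|D-1|\le a\le1/2$, then*
$$0\le\sup_W\mathbb E[D\,U(W)]-\mathbb E[D\,U(\bar W^w)]\le Ca^2|V(w)|,$$
*where $W$ ranges over admissible wealth processes from $w$.*

**Proof:** For $d\in[1/2,3/2]$ and $y\ge0$,
$$d\,u(y)\le d\,u(1)+(y-1)+C(d-1)^2 .$$
Indeed, $d\,u(y)-d\,u(1)-(y-1)$ is largest at $y=d^{1/R}$, and this maximum vanishes to second order at $d=1$. Take $d=D$ and $y=W_t/\bar W^w_t$. Multiply by $e^{-\delta t}(\bar W^w_t)^{1-R}$, integrate, and use (A-3). $\square$

Let $\mathcal N$ be the vector space of martingales $N_t=\int_0^t\gamma_s\,dZ_s$, $t\le1$, for which both $\gamma$ and $N$ are bounded. Put
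$$G_N(w)=\mathbb E[N_1U(\bar W^w)].$$

**Lemma A.2.** *Each $G_N$ is locally Lipschitz, and $\{G_N':N\in\mathcal N\}$ is dense in $L^2(K)$.*

**Proof:**

**Step 1.** The flow $w\mapsto\bar W^w_t$ is continuous and strictly increasing. Its difference quotient is a stochastic exponential $\mathcal E(\int b\,dY)$, where $b$ is a difference quotient of $\bar X$ and is therefore bounded.

By the occupation time formula, $\bar W^w$ spends no time at points where $\bar X$ is not differentiable. The difference quotients of the flow thus converge in every $L^p$, $p<\infty$, to
$$\Lambda^w_t=\mathcal E\Big(\int_0^\cdot\bar X'(\bar W^w_s)\,dY_s\Big)_t>0 .$$
We take a jointly measurable version.

By (A-2), $G_N(w)=\sigma\mathbb E\int_0^1e^{-\delta t}\gamma_t\Pi(\bar W^w_t)\,dt$. Since $|\bar Xv'|\le\mu v/\sigma^2$, we have $|\Pi'(x)|\le Cx^{-R}$. Hence $G_N$ is locally Lipschitz and
$$G_N'(w)=\sigma\,\mathbb E\int_0^1e^{-\delta t}\gamma_t\,\Pi'(\bar W^w_t)\Lambda^w_t\,dt .$$

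**Step 2.** Suppose $m\in L^2(K)$ is orthogonal to every $G_N'$. The permitted $\gamma$ are dense among square-integrable progressive processes. Therefore
$$\int_K\Pi'(\bar W^w_t)\Lambda^w_t\,m(w)\,dw=0\quad\text{a.s.}\tag{A-4}$$
for almost every $t\le1$. Fix such a $t>1/2$.

The event $E_0=\{\bar W^{\min K}_{1/2}>\bar w+1\}$ has positive probability, because $\bar X>0$. Let
$$E_1=\{L(Y_s-Y_{1/2})>-1\text{ for all }s\in[1/2,t]\}.$$
On $E_0\cap E_1$, for $w\in K$, we have
$$\bar W^w_t=\bar W^w_{1/2}+L(Y_t-Y_{1/2}),\qquad\Lambda^w_t=\Lambda^w_{1/2},\qquad \Pi'(\bar W^w_t)=Lv'(\bar W^w_t).$$
The increments after time $1/2$ are independent of $\mathcal F_{1/2}$. On $E_1$, the increment $Y_t-Y_{1/2}$ has a positive density on $(0,\infty)$. By (A-4) and continuity, for almost every $\omega\in E_0$,
$$\int v'(y+s)\,\nu(dy)=0\qquad\text{for all }s\ge0.\tag{A-5}$$
Here $\nu$ is the image of $\Lambda^w_{1/2}m(w)\,dw$ under $w\mapsto\bar W^w_{1/2}$. It is a finite signed measure with compact support.

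**Step 3.** We apply the classical transform argument for mean-periodic functions. Put $y_0=\bar W^{\min K}_{1/2}$ and
$$\psi(\lambda)=\int_{y_0}^\infty e^{-\lambda x}|v'(x)|\,dx .$$
This function is bounded for $\operatorname{Re}\lambda>0$. The Laplace transform of (A-5) is
$$\psi(\lambda)\int e^{\lambda y}\nu(dy)=\int e^{\lambda y}\int_{y_0}^ye^{-\lambda x}|v'(x)|\,dx\,\nu(dy).$$

If $\nu\ne0$, then $\psi$ is a quotient of entire functions. Boundedness excludes a pole at zero, so every derivative of $\psi$ stays bounded as $\lambda\downarrow0$. All moments of $|v'|$ on $[y_0,\infty)$ are then finite. Thus $v(x)=\int_x^\infty|v'|$ decays faster than every power, contrary to Proposition 1.

Hence $\nu=0$. The flow is injective and $\Lambda>0$, so $m=0$. $\square$

Now fix $N\in\mathcal N$ with $|\gamma|\le1$ and $|N|\le1$, and write $G=G_N$. For $|a|\le1/2$, the density $1+aN_1$ changes the expected return on $[0,1]$ by $\sigma a\gamma_t/(1+aN_t)$. This is at most $2\sigma|a|$ in absolute value.

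Let $V_a$ be the resulting value function. By Lemma A.1,
$$V_a=V+aG+O(a^2)\quad\text{locally uniformly.}\tag{A-6}$$
Using right derivatives, put $d_a=(V_a'-v)/a$ and $d_0=0$. The expansion (A-6) does not by itself give strong convergence of $d_a$. We obtain it by averaging, as in the Banach–Saks theorem.

**Lemma A.3.** *For small $a\neq0$, we have $|d_a|\le C$ on $K'$, and the total variation of $d_a$ on $K'$ is at most $C/|a|$. With $a_j=2^{-j}\varepsilon/\sigma$, for either sign and every $n$,*
$$\limsup_{\varepsilon\to0}\Big\|\frac1n\sum_{j=1}^nd_{\pm a_j}-G'\Big\|_{L^2(K)}^2\le\frac Cn .$$
*The constant may depend on $N$ but not on $n$.*

**Proof:** By concavity, $V_a'(w)$ lies between the difference quotients of $V_a$ with steps $\pm|a|$. Both equal $v(w)+O(|a|)$, by (A-6) and the Lipschitz property of $G$. This bounds $d_a$. The variation bound follows because $V_a'$ and $v$ are monotone and bounded on $K'$.

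The functions $e_a=d_a-G'$ are uniformly bounded and have primitives $(V_a-V-aG)/a=O(|a|)$. Thus $e_a\to0$ weakly in $L^2(K)$. Integration by parts also gives $|\langle d_a,e_{a'}\rangle|\le C|a'/a|$. For $j\le l$, it follows that
$$|\langle e_{\pm a_j},e_{\pm a_l}\rangle|\le C2^{j-l}+o(1).$$
Summing over $j$ and $l$ proves the claim. $\square$

**Proof of Proposition 2.**

**Step 1. The target.** Let $\varphi=f$ where $0<f<L$. Let $\varphi=2L$ where $f=L$, and $\varphi=-L$ where $f=0$. Define a bounded function $g$ on $K$ by
$$\mu v+\sigma g=\sigma^2|v'|\,\varphi.\tag{A-7}$$

Fix $\beta>0$. By Lemma A.2, choose a normalized $N$ as above and $b>0$ with $\|bG'-g\|_{L^1(K)}\le\beta$. By Lemma A.3, choose $n$ so that, for small $\varepsilon$,
$$g_\pm=\frac bn\sum_{j=1}^nd_{\pm a_j}\qquad\text{satisfy}\qquad\|g_\pm-g\|_{L^1(K)}\le2\beta.\tag{A-8}$$
Let $\tau=c\varepsilon^2$, where $c\in(0,1)$ will be chosen later.

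**Step 2. The market.** Let $\zeta$ be $Z_\tau$ truncated to $[-a_n/b,a_n/b]$. Using the independent increment $Z_{2\tau}-Z_\tau$, construct an $\mathcal F_{2\tau}$-measurable variable $A$ with
$$P\big(A=\operatorname{sgn}(\zeta)\,a_j\mid\mathcal F_\tau\big)=\frac{b|\zeta|}{na_j},\qquad j=1,\dots,n,$$
and $A=0$ otherwise. This is possible because each displayed probability is at most $1/n$. By construction,
$$\mathbb E[A\,d_A(w)\mid\mathcal F_\tau]=\zeta\,g_{\operatorname{sgn}\zeta}(w).\tag{A-9}$$

Let $\tilde N$ be $N_1$ evaluated on the path $Z_{2\tau+\cdot}-Z_{2\tau}$, and set $D=1+A\tilde N$. For small $\varepsilon$ this defines an $\varepsilon$-perturbation, which agrees with $P$ on $\mathcal F_{2\tau}$.

Fix $w\in K$, and write $X,W$ for $X^w,W^w$. On $[0,2\tau]$, the strategy $X$ maximizes
$$\mathbb E\Big[\int_0^{2\tau}e^{-\delta t}u(W_t)\,dt+e^{-2\delta\tau}V_A(W_{2\tau})\Big].\tag{A-10}$$

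Below, $C_0$ depends only on $K$ and the model parameters. The constant $C$ may also depend on $N$, $b$ and $n$, but not on $c$ or $\varepsilon$. Terms $o(\cdot)$ refer to $\varepsilon\to0$ with $c$ fixed. They are uniform in $w\in K$ and in the direction $H$ introduced next.

**Step 3. A first-order inequality.** Let $H$ be progressively measurable, vanish after $\tau$, and satisfy $|H|\le L$. Assume that $X+s_0H\in[0,L]$ for some constant $s_0>0$.

Put $\Delta=\int H\,dY$ and $q=\tau^{1/4}$. Let $\tilde H$ be $H$ switched off when $|\Delta|$ first reaches $qw/2$. For small $s>0$, the holding $(1-sq)X+s\tilde H$ lies in $[0,L]$. Its wealth is $W+s\Xi$, where
$$\Xi=\int\tilde H\,dY+q(w-W).$$
If $W\le w/2$, then $\Xi\ge0$. If $W>w/2$, then $W+s\Xi\ge w/2$. The variation is therefore admissible, and the difference quotients of $u$ and $V_A$ along it are at least $-C|\Xi|$.

On $[0,2\tau]$, the suprema of $|W-w|$, $|\Delta|$ and $|\Xi|$ are $O(\sqrt\tau)$ in every $L^p$, $p<\infty$. Let $\Omega_0$ be the event that the first two suprema are below $qw/2$. Then $P(\Omega_0^c)=O(\tau^k)$ for every $k$.

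Let $s\downarrow0$ in the optimality inequality for (A-10), using the lower bound $-C|\Xi|$ outside $\Omega_0$. The bound on $\Omega_0^c$ and the time integral on $\Omega_0$ are both $o(\tau)$. We obtain
$$\mathbb E\big[\mathbf 1_{\Omega_0}\big(v(W_{2\tau})+A\,d_A(W_{2\tau}\pm)\big)\,\Xi_{2\tau}\big]\le o(\tau).\tag{A-11}$$
The sign of $\Xi_{2\tau}$ selects the one-sided limit. On $\Omega_0$ we have $\Xi_{2\tau}=\Delta_\tau+q(w-W_{2\tau})$.

**Step 4. Expansion.** Since $v'$ is uniformly continuous on $K'$, Taylor's formula and the Itô isometry give
$$\mathbb E[\mathbf 1_{\Omega_0}v(W_{2\tau})\Xi_{2\tau}]=\mathbb E\int_0^\tau\big(\mu v(w)+\sigma^2v'(w)X_t\big)H_t\,dt+o(\tau).\tag{A-12}$$

In the other term of (A-11), replacing $\Xi_{2\tau}$ by $\Delta_\tau$ costs $O(\varepsilon q\sqrt\tau)=o(\tau)$.

Next we replace $d_A(W_{2\tau}\pm)$ by $d_A(w)$. Put $r=c^{1/4}\varepsilon$. Let $\chi(w)$ be the sum of the total variations of the $2n$ functions $d_{\pm a_j}$ on $[w-r,w+r]$. By Lemma A.3,
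$$\int_K\chi(w)\,dw\le Cr/a_n\le Cc^{1/4}.\tag{A-13}$$
Since $\mathbb E[|A|\mid\mathcal F_\tau]=b|\zeta|$, the error on $\{|W_{2\tau}-w|<r\}$ is at most
$$b\,\chi(w)\,\mathbb E|\zeta\Delta_\tau|\le C\tau\chi(w).$$
On the rest of $\Omega_0$ it is at most
$$C\varepsilon r^{-4}\,\mathbb E\big[|\Delta_\tau|\,|W_{2\tau}-w|^4\big]\le C\sqrt c\,\tau .$$
Removing $\mathbf 1_{\Omega_0}$ then costs $o(\tau)$.

By (A-9), what remains is $\mathbb E[\zeta g_{\operatorname{sgn}\zeta}(w)\Delta_\tau]$. Replacing $g_\pm$ by $g$ costs at most $C_0\tau(|g_+-g|+|g_--g|)(w)$. Since $|Z_\tau-\zeta|\le bZ_\tau^2/a_n$, replacing $\zeta$ by $Z_\tau$ costs at most $C\sqrt c\,\tau$. Finally,
$$g(w)\,\mathbb E[Z_\tau\Delta_\tau]=\sigma g(w)\,\mathbb E\int_0^\tau H_t\,dt+o(\tau).$$

Combine these estimates with (A-7), (A-11) and (A-12), and divide by $\sigma^2|v'(w)|\tau$. The result is
$$\frac1\tau\,\mathbb E\int_0^\tau(\varphi(w)-X_t)H_t\,dt\le e(w),\tag{A-14}$$
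where the nonnegative function
$$e=C_0\big(|g_+-g|+|g_--g|\big)+C(\chi+\sqrt c)+o(1)$$
does not depend on $H$.

**Step 5. Conclusion.** Put $\eta'=\min\{\eta^3,\eta L^2\}$. By (A-8) and (A-13), choosing $\beta$, then $c$, then $\varepsilon$ small gives $\int_Ke\le\eta\eta'$. Let $K_\varepsilon=\{e\le\eta'\}$. Its complement in $K$ has measure at most $\eta$.

For $w\in K_\varepsilon$, take $H=f(w)-X$ on $[0,\tau]$. Then $(\varphi(w)-X)H\ge H^2$, so (A-14) and Chebyshev's inequality prove (a).

If $f(w)=L$, take $H=L\mathbf 1_{\{X\le L-z\}}$ with $z>0$. Then (A-14) gives $Q_\tau(X\le L-z)\le\eta$, and we let $z\downarrow0$. If $f(w)=0$, use $H=-L\mathbf 1_{\{X\ge z\}}$ in the same way. This proves (b). $\square$

**Proof of Corollary 1.** Take $K=[2,4k+1]$. Let $f=L$ on $[2i,2i+1]$ for odd $i$, and $f=0$ elsewhere. Apply Proposition 2 with $\eta=1/(8k)$ and a perturbation of sufficiently small size $\varepsilon'\le\varepsilon$.

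Choose $w_i\in[2i,2i+1]\cap K_{\varepsilon'}$. All $2k$ holdings take their prescribed values with $Q_\tau$-probability at least $3/4$. All wealth processes stay strictly within $1/2$ of their initial values with probability tending to one. This proves the first assertion.

A threshold would have to satisfy $W^{w_2}_t\le W_t^*\le W^{w_1}_t$ on the resulting set, which is impossible. $\square$

**Proof of Proposition 3.**

**Step 1.** Write $\bar W=\bar W^w$. Let $\hat W=(W^w+\bar W)/2$, with holding $\hat X$. Its loss in the constant market is $\Theta=V(w)-\mathbb EU(\hat W)$, which is finite because $\hat W\ge\bar W/2$. We show that $\Theta\le C\varepsilon^2$.

Put $\mathcal B(y)=u(1)+(y-1)-u(y)$ and $p=\max\{2,1/R\}$. For $y\ge1/2$ and real $z$,
$$z\,(u(y)-u(1))\le\tfrac12\mathcal B(y)+C(z^2+|z|^p).\tag{A-15}$$
On $[1/2,2]$ this follows because $\mathcal B(y)$ is comparable to $(y-1)^2$. On $[2,\infty)$, $\mathcal B(y)$ is comparable to $y$ and $|u(y)-u(1)|\le Cy^{1-1/p}$, so Young's inequality applies.

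By (A-3),
$$\mathbb E\int_0^\infty e^{-\delta t}\bar W_t^{1-R}\,\mathcal B(\hat W_t/\bar W_t)\,dt\le\Theta .$$
By concavity and optimality under $Q$, $\mathbb E[D(U(\hat W)-U(\bar W))]\ge0$. Apply (A-15) with $z=D-1$ and condition on $\mathcal F_2$. Since $u$ has constant sign,
$$\Theta\le\mathbb E\big[(D-1)(U(\hat W)-U(\bar W))\big]\le\frac\Theta2+C\,\mathbb E\big[(|D-1|^2+|D-1|^p)\,|M^w_2|\big].$$
We have $\|D-1\|_{L^k}=O(\varepsilon)$ for each finite $k$, and $M_2^w$ is bounded in $L^2$ for $w\in K$. Hence $\Theta\le C\varepsilon^2$.

**Step 2.** Let $\theta$ be the smaller of $\tau$ and the exit time of $\hat W$ from $K'$. At wealth $y$, a holding $x\in[0,L]$ falls short of the maximum defining $h(v(y),v'(y))$ by at least $\frac12\sigma^2|v'(y)|(x-\bar X(y))^2$. Itô's formula and dynamic programming therefore give
$$\mathbb E\int_0^\theta\big(\hat X_t-\bar X(\hat W_t)\big)^2dt\le C\Theta\le C\varepsilon^2 .$$
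Also $P(\theta<\tau)\le C\tau$, and $\mathbb E|\hat W_t-w|^2+\mathbb E|\bar W_t-w|^2\le C\tau$ for $t\le\tau$.

Let $\Sigma=\int_0^\tau(X^w_t-\bar X(w))^2dt$. Since $X^w=2\hat X-\bar X(\bar W)$ and $\bar X$ is Lipschitz, $\mathbb E\Sigma\le C(\varepsilon^2+\tau^2)$. Finally, $\Sigma\le L^2$, so
$$\mathbb E[D\Sigma]\le2\,\mathbb E\Sigma+L^2\,\mathbb E[D\mathbf 1_{\{D>2\}}]\le2\,\mathbb E\Sigma+2L^2\,\mathbb E(D-1)^2\le C(\varepsilon^2+\tau^2).$$
Dividing by $\tau$ finishes the proof. $\square$

## Appendix B. Proofs for Section 4

Here $0<R<1$, so $0\le u(x)\le C(1+x)$. By a diagonal argument, attainability is preserved under pointwise limits in $\mathcal C$, with additive constants allowed.

If $V_n-c_n\to F$, then for every $x_0>0$,
$$\sup_{x\ge0}\frac{(V_n(x)-c_n-F(x))^+}{(1+x)^2}\to0,\qquad\sup_{x\ge x_0}\frac{|V_n(x)-c_n-F(x)|}{(1+x)^2}\to0.\tag{B-1}$$
Indeed, concavity gives locally uniform convergence, and concavity with monotonicity gives a common linear bound at infinity. Near zero, the upper bound follows from monotonicity of $V_n$ and continuity of $F$.

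**Lemma B.1.** *Let $m\ge0$ and $s>0$. Let $\theta$ be a bounded stopping time of $Z$, and let $I$ be an $\mathcal F_\theta$-measurable index with finitely many values. If each $F_i$ is attainable, so is the function defined for $x>0$ by*
$$\hat F(x)=\sup_X\mathbb E\,F_I(W_\theta).$$
*The supremum is over holdings admissible from $x$ when $dY=m\,dt+s\,dZ$.*

**Proof:** The function $\hat F$ is concave, nondecreasing and bounded below, so it extends to a member of $\mathcal C$. Choose value functions with $V_{i,n}-c_{i,n}\to F_i$.

Run the trading period at speed $\lambda$, that is, with coefficients $(\lambda m,\sqrt\lambda s)$ until time $\theta/\lambda$. On $\{I=i\}$, then start the market with value function $V_{i,n}$. This defines a Brownian market.

As $\lambda\to\infty$, the running utility and the discounting during the first period vanish uniformly over strategies. The value therefore tends to $\sup_X\mathbb EV_{I,n}(W_\theta)$.

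Subtract the constant $\mathbb Ec_{I,n}$ and let $n\to\infty$. By the first part of (B-1), the upper limit is at most $\hat F(x)$. For the reverse inequality, replace any $X$ by $(1-z)X$, which keeps wealth at least $zx$. Apply the second part of (B-1), and let $z\downarrow0$. $\square$

**Proof of Proposition 4.**

**Step 1. Mixtures and shifts.** Fix $h\ge0$ and probabilities $p_i$. In Lemma B.1 take $\theta=1$ and $m=h/L$, and let $I$ be a function of $Z_1$ with law $(p_i)$. As $s\to0$,
$$\hat F(x)\to\sum_ip_iF_i(x+h).$$
The upper bound follows from $W_1\le x+h+s\int_0^1X\,dZ$. For the lower bound, hold $L$ until wealth falls to $x/2$. Thus finite mixtures and shifts of attainable functions are attainable.

**Step 2. Multiples of $u$.** With zero drift forever, the value function is $u/\delta$. Apply Lemma B.1 to this function with $\theta=1$ and $m=\psi s$, where $\psi\ge0$.

Merton's solution bounds $\hat F$ by $e^{(1-R)\psi^2/(2R)}u/\delta$. As $s\to\infty$, this bound is approached by holding $X=\psi W/(Rs)$ until it first reaches $L$, and no stock afterwards. Indeed, the unstopped wealth does not depend on $s$, so Fatou's lemma applies. Hence $ku$ is attainable for every $k\ge1/\delta$.

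**Step 3. Linear functions.** For $\ell>0$,
$$\ell h^R\big(u(x+h)-u(h)\big)\to\ell x\qquad\text{as }h\to\infty .$$
By Steps 1 and 2, $\ell x$ is attainable. Letting $\ell\to0$ shows that the zero function is attainable.

**Step 4. A kink at any wealth.** Fix $J,M>0$. Take $m=0$ and $s=1/L$, so that $W=x+\int H\,dZ$ with $0\le H\le1$. Let $\theta$ be the smaller of $k$ and the exit time of $Z$ from $(-J,M)$. Use the terminal function $\ell x$ on $E=\{Z_\theta=M\}$ and zero elsewhere.

Since $W$ is a nonnegative martingale, $\mathbb E[W_\theta\mathbf 1_E]\le x$. Also $\mathbf 1_E\le(Z_\theta+J)/(M+J)$ and $\mathbb E\theta\le JM$, so
$$\mathbb E[W_\theta\mathbf 1_E]\le\frac{Jx+\mathbb E\int_0^\theta H_t\,dt}{M+J}\le\frac{Jx+JM}{M+J}.$$
The constant $H=\min\{x/J,1\}$ is admissible. As $k\to\infty$, it attains the smaller of these two bounds, namely
$$\frac{Jx+M\min\{x,J\}}{M+J}.$$
Letting $M\to\infty$ shows that $\ell\min\{x,J\}$ is attainable.

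**Step 5.** By Steps 1 and 4, every finite nonnegative combination of the functions $\min\{x,J\}$ is attainable. Piecewise linear interpolation shows that, for any $F\in\mathcal C$, the function $F-F(0)$ is a pointwise limit of such combinations. $\square$

**Proof of Proposition 5.**

**Step 1. A random utility for which $f$ is optimal.** In the constant market, let $\Phi_t(w)$ solve $d\Phi=f(\Phi)\,dY$ with $\Phi_0=w$. Since $f$ is Lipschitz and $f(0)=0$, the map $\Phi_T$ is almost surely an increasing homeomorphism of $[0,\infty)$ (Kunita, 1990).

Let $\xi=\exp(-\mu Z_T/\sigma-\mu^2T/(2\sigma^2))$. Following El Karoui and Mrad (2013), define
$$\Psi(x)=\xi\int_0^x\exp\big(-\Phi_T^{-1}(y)\big)\,dy .$$
This random function is strictly concave and satisfies
$$0<\Psi'\le\xi,\qquad\Psi'(\Phi_T(w))=\xi e^{-w}.$$
Every admissible wealth from $w$ has $\mathbb E[\xi W_T]=w$. Consequently,
$$\mathbb E\Psi(\Phi_T(w))-\mathbb E\Psi(W_T)=\mathbb E\big[\Psi(\Phi_T(w))+\xi e^{-w}(W_T-\Phi_T(w))-\Psi(W_T)\big],\tag{B-2}$$
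and the expression in brackets is nonnegative.

**Step 2. The markets.** Choose finite $\sigma$-fields $\mathcal G_k$ increasing to $\mathcal F_T$, up to null sets. Put $\Psi_k(x)=\mathbb E[\Psi(x)\mid\mathcal G_k]$. On each atom of $\mathcal G_k$, this is a member of $\mathcal C$.

The $\Psi_k$ have the common Lipschitz bound $\sup_k\mathbb E[\xi\mid\mathcal G_k]\in L^2$. Martingale convergence therefore gives
$$\sup_{x\ge0}\frac{|\Psi_k(x)-\Psi(x)|}{(1+x)^2}\to0\quad\text{in }L^2.\tag{B-3}$$

Define market $k$ as follows. It is the constant market until $T$. On each atom of $\mathcal G_k$, it continues with a market from Proposition 4 that approximates $ke^{\delta T}\Psi_k$ up to a constant. Choose the approximation so that both suprema in (B-1), with $x_0=(\min K)/k$, are at most one.

For $w\in K$, compare the optimal wealth $W^{k,w}$ in market $k$ with $(1-1/k)\Phi(w)+w/k$. The latter is admissible on $[0,T]$ and is at least $x_0$.

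The additive constants do not depend on the strategy, so they cancel. Expected running utility on $[0,T]$ and fourth moments of terminal wealth are uniformly bounded. Divide the optimality inequality by $k$ and use (B-3). Uniformly in $w\in K$, we obtain
$$\mathbb E\Psi(W^{k,w}_T)\ge\mathbb E\Psi(\Phi_T(w))-o(1).\tag{B-4}$$

**Step 3. Convergence of the holdings.** By compactness, it suffices to consider $w_k\to w$ in $K$. By (B-2), (B-4) and strict concavity,
$$W_T^{k,w_k}-\Phi_T(w_k)\to0\quad\text{in probability.}$$
The holdings are bounded, so this convergence also holds in $L^2$ under the measure $\xi\,dP$. Under that measure, $Y/\sigma$ is a Brownian motion on $[0,T]$.

The Itô isometry and Doob's inequality now show that
$$\int_0^T\big(X_t^{k,w_k}-f(\Phi_t(w_k))\big)^2dt\qquad\text{and}\qquad\sup_{t\le T}\big|W_t^{k,w_k}-\Phi_t(w_k)\big|$$
tend to zero in probability. Since $f$ is Lipschitz, so does $\int_0^T(X_t^{k,w_k}-f(W_t^{k,w_k}))^2dt$. This integral is bounded by $L^2T$, so its expectation under $P$ tends to zero. Taking $k$ large proves the proposition. $\square$

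## References

Backhoff Veraguas, J., and F. Silva (2015). Sensitivity analysis for expected utility maximization in incomplete Brownian market models. arXiv:1504.02734.

Boldrin, M., and L. Montrucchio (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40.

Borell, C. (2007). Monotonicity properties of optimal investment strategies for log-Brownian asset prices. *Mathematical Finance* 17.

El Karoui, N., and M. Mrad (2013). An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. *SIAM Journal on Financial Mathematics* 4. arXiv:1004.5191.

He, H., and C. Huang (1994). Consumption-portfolio policies: an inverse optimal problem. *Journal of Economic Theory* 62.

Kim, T. S., and E. Omberg (1996). Dynamic nonmyopic portfolio behavior. *Review of Financial Studies* 9.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

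Larsen, K., O. Mostovyi, and G. Žitković (2018). An expansion in the model space in the context of utility maximization. *Finance and Stochastics* 22. arXiv:1410.0946.

Merton, R. C. (1973). An intertemporal capital asset pricing model. *Econometrica* 41.

Mocha, M., and N. Westray (2013). The stability of the constrained utility maximization problem: a BSDE approach. *SIAM Journal on Financial Mathematics* 4. arXiv:1107.0190.

Mostovyi, O., and M. Sîrbu (2019). Sensitivity analysis of the utility maximization problem with respect to model perturbations. *Finance and Stochastics* 23. arXiv:1705.08291.

Tian, W., and Z. Zhu (2020). A portfolio choice problem under risk capacity constraint. arXiv:2005.13741.

Vila, J.-L., and T. Zariphopoulou (1997). Optimal consumption and portfolio choice with borrowing constraints. *Journal of Economic Theory* 77.

Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. *SIAM Journal on Control and Optimization* 49. arXiv:0805.0618.
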